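\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathcal{P}}
\def\C{\mathcal{C}}
\def\cost{\mathrm{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title[Chasing under bounded drift]{Sharp bounds for chasing affine subspaces and quadratic functions under bounded drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Convex function chasing is an online learning problem in which the learner pays both a loss and the distance that it moves. In $\R^d$, existing algorithms have competitive ratio $O(\min\{d,\sqrt{d\log T}\})$ over $T$ rounds, and order $d$ is necessary in the worst case. We determine the optimal ratio over long horizons for affine constraints and least squares losses when the comparator drifts at bounded speed. If its steps have length at most $1$ and its cost is at most $\rho T$, then the minimax cost is $\rho T\cdot\Theta(\min\{d,\sqrt{d\log(e/\rho)}\})$. A steadily drifting comparator can therefore be chased at ratio $\Theta(\sqrt d)$ for all time, without any conditioning assumption. The upper bound comes from the Polynomial Majorant (PM) algorithm, which replaces the conjugate of the work function by a convex polynomial of low degree. It also handles arbitrary convex constraints, up to an enlargement that is exponentially small in the degree. The lower bound uses only hyperplanes and holds for randomized algorithms.
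\end{abstract}

\maketitle

\section{Introduction}

Consider a learner that starts at $x_0=0\in\R^d$. In round $t$ it is shown a request, consisting of a nonempty closed convex set $K_t$ and a loss $f_t(x)=\|A_tx-b_t\|^2$. It then chooses $x_t\in K_t$. After $T$ rounds it has paid
\begin{equation}\label{eqn:cost}
\cost(x)=\sum_{t=1}^T\big(f_t(x_t)+\|x_t-x_{t-1}\|\big),
\end{equation}
where all norms are Euclidean. The learner is compared with a feasible path $y$, meaning that $y_0=0$ and $y_t\in K_t$, chosen in hindsight. We write $\delta_t=\|y_t-y_{t-1}\|$ for the step lengths of this path.

Two cases are of particular interest. In \emph{affine subspace chasing}, $f_t=0$ and $K_t$ is an affine subspace \citep{FL93,ABN16}. In \emph{quadratic chasing}, $K_t=\R^d$. These are the noiseless and noisy forms of online linear regression with a charge for changing the coefficients. The matrices $A_t$ are arbitrary, and a single observation gives a loss of rank one.

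The best existing guarantee for either case is a competitive ratio of $O(\min\{d,\sqrt{d\log T}\})$ \citep{AGGT21,Sel20}. On short sequences this is close to the classical lower bound of $\sqrt d$, but on long sequences it is of order $d$. For general convex requests, \citet{Chr26} shows that order $d$ is necessary. This leaves open what happens in the usual setting of tracking, where the horizon is very long and the comparator moves a little in each round. We know of no earlier bound in that setting that is $o(d)$ uniformly in $T$, even for hyperplanes and a comparator of constant speed.

For $\rho\in(0,1]$, call a request sequence \emph{$\rho$-trackable} if some feasible path has $\delta_t\le1$ for all $t$ and $\cost(y)\le\rho T$. Let $V_T(d,\rho)$ be the infimum, over randomized online algorithms, of the worst-case expected cost on $\rho$-trackable sequences of length $T$. The following theorem determines its order.

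\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for both affine subspace chasing and quadratic chasing, and for all $d\ge1$ and $\rho\in(0,1]$,
$$c\min\Big\{d,\sqrt{d\log(e/\rho)}\Big\}\ \le\ \frac{V_T(d,\rho)}{\rho T}\ \le\ C\min\Big\{d,\sqrt{d\log(e/\rho)}\Big\}.$$
The upper bound holds for every $T$ and is attained by a deterministic algorithm. The lower bound holds for all $T\ge T_0(d,\rho)$.
\end{theorem}

Thus the loss beyond $\sqrt d$ over long horizons is governed by how unevenly the comparator may spread its movement over time. The main tool of the paper, the `Polynomial Majorant' (PM) algorithm, expresses this more generally. It takes one number in each round, a forecast of $\delta_t$, and its guarantee holds against every feasible path. If the forecasts are correct to within a constant factor, the ratio is $O(\sqrt d)$. If each $\delta_t$ is at most $M$ times its forecast, where $2\le M\le 2^d$, and the forecasts have the correct total, the ratio is $O(\sqrt{d\log M})$.

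Section~\ref{section:prior} reviews earlier work. Section~\ref{section:PM} presents the PM algorithm and its guarantees, and Section~\ref{section:lower} gives the matching lower bound. Section~\ref{section:discussion} discusses what remains open. All proofs are in the Appendix (Section~\ref{section:appendix}).

\section{Prior work}\label{section:prior}

We separate results for unrestricted sequences from those that place conditions on the requests or the comparator.

\subsection{Unrestricted sequences}

\citet{FL93} introduced convex body chasing and proved the lower bound $\sqrt d$. \citet{ABN16} gave a $2^{O(d)}$-competitive algorithm for affine subspaces, and \citet{BLLS19} obtained a ratio of this form for all convex sets.

\citet{AGGT21} and \citet{Sel20} reduced the ratio to $O(\min\{d,\sqrt{d\log T}\})$. Both use the \emph{work function}, which records the least cost of serving the requests so far and ending at a given point. Sellke's algorithm plays an average of the gradient of its conjugate, a functional version of the Steiner point. Averaging this conjugate is also the basis of our potential. The only chasing result that our proofs rely on is Sellke's theorem that there are deterministic algorithms with ratio $d$ for closed convex sets and ratio $d+1$ for convex functions $\R^d\to[0,\infty)$.

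The linear lower bound for convex body chasing, in every norm, is proved by \citet{Chr26}. We claim no priority for the order $d$ that appears in Theorem~\ref{thm:main} as $\rho\to0$. The intermediate range requires hyperplane requests together with control of each individual step of the comparator, so we give a complete construction.

\subsection{Restricted requests and comparators}

For nested sets, \citet{BKLLS20} obtain the ratio $O(\sqrt{d\log d})$; see also the recent preprint \citep{Nes26}. The comparator there moves only once. \citet{AGG20} treat requests supported on $k$-dimensional affine subspaces, with upper bound $O(\min\{k,\sqrt{k\log T}\})$ and lower bound $\Omega(\sqrt k)$. They also give dimension-free bounds for losses with condition number $\kappa$, where the optimal order $\kappa^{1/3}$ is attained by \citet{HYJZ26}. Bounds in terms of $\kappa$ do not apply to rank-deficient least squares losses.

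\citet{CHW22} study chasing with advice, where the advice is a suggested point in $\R^d$. Our forecasts carry no information about position or direction. Worst-case analyses of tracking, such as that of \citet{HW01}, bound prediction error in terms of the drift of the comparator, but do not charge the learner for moving. The simplest case of our algorithm is built on the filter of \citet{Kal60}; see Example~\ref{ex:two}.

\section{The PM algorithm for quadratic losses and convex constraints}\label{section:PM}

The algorithm rests on a family of Gaussian distributions whose variance shrinks in the direction of the mean. Fix an even integer $r\ge2$. Let $\P_r$ be the set of convex polynomials on $\R^d$ of degree at most $r$, and put
$$\Lambda=\Lambda_r=16\sqrt{r(d+r)},\qquad U=\{m\in\R^d:\|m\|<2\}.$$
For $m\in U$, let $\E_m$ denote expectation over
$$\theta\sim N(m,\Sigma_m),\qquad \Sigma_m=225\,r\,I-2mm^\top.$$

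\begin{theorem}\label{thm:gauss}
This family has the following properties.
\begin{itemize}
\item[i.] For every $\Phi\in\P_r$, the function $m\mapsto\E_m\Phi(\theta)$ is concave on $U$.
\item[ii.] If $m$ and $m+u$ lie in $U$, there is an affine function $w$ of $\theta$ such that $\E_mw=1$, $\E_mw^2\le2$, $\E_m(1-w)^r\le3^{-r}$, and
$$\E_m\Phi\big(\theta+w(\theta)u\big)\le\E_{m+u}\Phi(\theta)\quad\text{for all }\Phi\in\P_r.$$
\item[iii.] $\E_m\|\theta\|^r\le\Lambda^r$ for all $m\in U$.
\end{itemize}
\end{theorem}

Part i says that averaging turns a convex polynomial into a concave function. The variance needed for this depends on the degree, but not on the dimension.

Let $q_1,q_2,\dots>0$ be forecasts of the step lengths, where $q_t$ need not be known before round $t$. For a path $y$ that is feasible for the first $t$ requests, define
$$J_t(y)=\sum_{s=1}^t\Big(2f_s(y_s)+\Lambda\,\delta_s(\delta_s/q_s)^{1/(r-1)}\Big).$$
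The conjugate of the corresponding work function is $h_t(\theta)=\sup_y\{\theta^\top y_t-J_t(y)\}$. We work with its polynomial majorants,
\begin{equation}\label{eqn:G}
\C_t=\{\Phi\in\P_r:\Phi\ge h_t\},\qquad G_t(m)=\inf_{\Phi\in\C_t}\E_m\Phi(\theta).
\end{equation}
The function $G_t$ is finite, as we check in the Appendix, and it is concave by Theorem~\ref{thm:gauss}. Algorithm~\ref{alg:PM} plays a supergradient of $G_t$. It stays where it is whenever its previous point is a supergradient at some point of the unit ball. The multiplier $\nu_t$ exists by the optimality condition for maximizing a concave function over a ball.

\begin{algorithm}[t]
\caption{Polynomial Majorant (PM) algorithm}
\label{alg:PM}
\begin{algorithmic}
\STATE \textbf{Input:} an even integer $r\ge2$.
\STATE \textbf{Initialize:} $x_0\Leftarrow0$.
\FOR{$t=1,2,\dots$}
\STATE Receive $(K_t,f_t)$ and $q_t$, and define $G_t$ by~(\ref{eqn:G}).
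\STATE Let $m_t$ maximize $G_t(m)-m^\top x_{t-1}$ over $\|m\|\le1$.
\STATE Find $\nu_t\ge0$, with $\nu_t=0$ if $\|m_t\|<1$, such that $x_{t-1}+\nu_tm_t$ is a supergradient of $G_t$ at $m_t$.
\STATE $x_t\Leftarrow x_{t-1}+\nu_tm_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:PM}
For every $T$ and every feasible path $y$, the PM algorithm satisfies
\begin{equation}\label{eqn:PM}
\cost(x)\le2\sum_{t=1}^Tf_t(y_t)+\Lambda\sum_{t=1}^T\Big(q_t+\delta_t(\delta_t/q_t)^{1/(r-1)}\Big).
\end{equation}
Moreover, each $x_t$ lies in the closure of $K_t+3^{-r}(K_t-K_t)$. In particular, $x_t\in K_t$ whenever $K_t$ is an affine subspace.
\end{theorem}

If $K_t$ is centrally symmetric, for instance a slab, a box or an ellipsoid, the enlarged set is its dilation about the center by the factor $1+2\cdot3^{-r}$.

The upper bound in Theorem~\ref{thm:main} comes from taking $q_t=\rho$ and $r$ of order $\log(e/\rho)$. Neither $\rho$ nor $T$ has to be known.

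\begin{corollary}\label{cor:adaptive}
Suppose that all $K_t$ are affine subspaces. Let $O_T$ be the least cost of a feasible path whose steps have length at most $1$, and assume that it is finite. There is a deterministic algorithm, with no parameters, such that $x_t\in K_t$ for all $t$ and
$$\cost(x)=O\Big((1+O_T)\sqrt{r_*(d+r_*)}\Big),\qquad r_*=\log\Big(e+\frac{T}{1+O_T}\Big).$$
\end{corollary}

In its lowest degree the algorithm is explicit.

\begin{example}\label{ex:two}
Let $r=2$ and let all $K_t$ be affine. Then $h_t(\theta)=h_t(0)+z_t^\top\theta+\frac12\theta^\top P_t\theta$, where $z_t$ and $P_t$ are the mean and covariance of a Kalman filter. Since $h_t$ is its own least majorant,
$$G_t(m)=G_t(0)+z_t^\top m-\tfrac12m^\top P_tm.$$
When $P_t$ is nonsingular, $x_t$ therefore minimizes $\frac12(x-z_t)^\top P_t^{-1}(x-z_t)+\|x-x_{t-1}\|$. This is a group lasso problem with one group, which is solved exactly by a univariate search \citep{PWH09,FD10}. Either $x_t=x_{t-1}$, or the step length $\nu_t$ is the unique positive root of
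$$\|(P_t+\nu I)^{-1}(z_t-x_{t-1})\|=1.$$
\end{example}

\section{A lower bound for hyperplanes}\label{section:lower}

The dependence on $\rho$ in Theorem~\ref{thm:main} is already forced by requests with at most one linear equation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $\rho\in(0,1]$ and $T\ge T_0(d,\rho)$. For every randomized online algorithm there is a $\rho$-trackable sequence, with $f_t=0$ and each $K_t$ a hyperplane or $\R^d$, on which the expected cost is at least
$$c\,\rho T\min\Big\{d,\sqrt{d\log(e/\rho)}\Big\}.$$
\end{theorem}

The construction begins with the random-sign instance of \citet{FL93} and adds $L$ levels, each with its own block of coordinates. The position in a new block multiplies the scale of all lower levels by a factor that depends on fresh random signs. The comparator knows the majority of these signs in advance, and can lower its average scale. It pays little to reach the right position, because it travels there at the same time as it moves in the lower levels. The learner cannot anticipate the signs. The resulting ratio has order $\sqrt{d(L+1)}$, while the largest step of the comparator at most doubles with each level.

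Together, Theorems~\ref{thm:PM} and~\ref{thm:lower} show that the linear ratio is special to measuring the comparator by its mean step length. For every fixed power mean of order $p>1$, the ratio falls to $\sqrt d$.

\begin{corollary}\label{cor:power}
Let $1<p\le2$. Consider sequences of affine subspaces that admit a feasible path with $T^{-1}\sum_t\delta_t^p\le1$. For all sufficiently large $T$, the minimax movement per round is
$$\Theta\Big(\min\Big\{d,\sqrt{d/(p-1)}\Big\}\Big),$$
with absolute constants.
\end{corollary}

\section{Discussion}\label{section:discussion}

For affine constraints and least squares losses, the long-run cost of chasing under bounded drift is now known up to a constant, for all dimensions and drift rates. For general convex constraints our result is weaker, since it gives feasibility only up to an enlargement. For a halfspace the enlarged set is all of $\R^d$. We do not know whether halfspaces can be chased exactly at ratio $O(\sqrt d)$ under steady drift.

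The obstacle is that the function $w$ in Theorem~\ref{thm:gauss} serves as a Lagrange multiplier for the current request. An equation permits a multiplier of either sign, while an inequality does not. Replacing $w$ by its positive part would take us out of the class of polynomials, and some restriction on the majorants is needed.

\begin{example}
Let $d=1$ and $\Phi(\theta)=e^{\theta}$. Then $\E_m\Phi$ is a constant multiple of $e^{m-m^2}$, whatever the value of $r$. Its second derivative has the sign of $(1-2m)^2-2$, which is positive at $m=-1/2$. Thus part i of Theorem~\ref{thm:gauss} fails for general convex functions.
\end{example}

Two further questions remain. We have not bounded the running time of the PM algorithm for $r>2$. Also, the horizon $T_0$ in our lower bound is at least exponential in the number of levels, and we do not claim that the upper bound is sharp on shorter horizons.

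\section{Appendix}\label{section:appendix}

We prove the upper bounds first, then the lower bound, and finally the two results that combine them.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For $m\in U$ we have $200rI\preceq\Sigma_m\preceq225rI$. Therefore
\begin{equation}\label{eqn:small}
(m')^\top\Sigma_m^{-1}m'\le\frac1{50r}\qquad\text{for all }m,m'\in U.
\end{equation}

\emph{Part i.} We first record a standard fact. If $\xi$ is standard normal and $R$ is a nonnegative univariate polynomial of degree at most $r-2$, then
\begin{equation}\label{eqn:hermite}
\E[\xi^2R(\xi)]\le2r\,\E R(\xi).
\end{equation}
Indeed, $R$ is a sum of squares of polynomials $Q$ of degree at most $k=r/2-1$. The orthonormal Hermite polynomials satisfy $\xi\phi_j=\sqrt{j+1}\,\phi_{j+1}+\sqrt j\,\phi_{j-1}$. Hence $\|\xi Q\|_{L^2}\le(\sqrt{k+1}+\sqrt k)\|Q\|_{L^2}\le\sqrt{2r}\,\|Q\|_{L^2}$, which gives~(\ref{eqn:hermite}).

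Write $\partial_u=u^\top\nabla$, and let $\Delta$ be the Laplacian. For a polynomial $\Phi$,
$$\E_m\Phi=\Big[\exp\Big(\partial_m-\partial_m^2+\tfrac{225r}{2}\Delta\Big)\Phi\Big](0),$$
where the operators commute and the series has finitely many nonzero terms. Replace $m$ by $m+\tau u$. The first two derivatives of the exponent at $\tau=0$ are $(1-2\partial_m)\partial_u$ and $-2\partial_u^2$. With $H=\partial_u^2\Phi$, this gives
$$\frac{d^2}{d\tau^2}\E_{m+\tau u}\Phi\,\Big|_{\tau=0}=\E_m\big[(1-2\partial_m)^2H-2H\big].$$
Let $Z=m^\top\Sigma_m^{-1}(\theta-m)$. It is centered Gaussian with variance $v\le1/(50r)$, by~(\ref{eqn:small}). Gaussian integration by parts gives $\E_m\partial_mH=\E_m[HZ]$ and $\E_m\partial_m^2H=\E_m[H(Z^2-v)]$. The second derivative therefore equals
\begin{equation}\label{eqn:second}
\E_m[H(1-2Z)^2]-(2+4v)\E_mH.
\end{equation}

Since $\Phi\in\P_r$, the polynomial $H$ is nonnegative and has degree at most $r-2$. If $v>0$, then $\theta$ is a linear function of $Z$ plus an independent Gaussian vector. So $\E_m[H\mid Z]$ is a nonnegative polynomial in $Z$ of degree at most $r-2$, and~(\ref{eqn:hermite}) gives
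$$\E_m[HZ^2]\le2rv\,\E_mH\le\tfrac1{25}\E_mH.$$
This is trivially true if $v=0$. By the triangle inequality in $L^2$ with weight $H$,
$$\E_m[H(1-2Z)^2]\le(7/5)^2\,\E_mH\le2\,\E_mH.$$
Thus~(\ref{eqn:second}) is nonpositive for all $m\in U$ and all $u$.

\emph{Part ii.} Put $m'=m+u$ and $w(\theta)=1-2(m')^\top\Sigma_m^{-1}(\theta-m)$. Under $\E_m$, the variable $w$ is Gaussian with mean $1$ and variance $s^2\le2/(25r)$. Hence $\E_mw^2\le2$ and
$$\E_m(1-w)^r\le(rs^2)^{r/2}\le(2/25)^{r/2}\le3^{-r}.$$
The covariance of $\theta$ with $w$ is $-2m'$. So $\theta+wu$ is Gaussian with mean $m'$ and covariance
$$\Sigma_m-2m'u^\top-2u(m')^\top+s^2uu^\top=\Sigma_{m'}-(2-s^2)uu^\top\preceq\Sigma_{m'}.$$
Adding a suitable independent centered Gaussian vector to it yields the law $N(m',\Sigma_{m'})$. Jensen's inequality now gives the claim.

\emph{Part iii.} A standard normal vector $\xi\in\R^d$ has $\E\|\xi\|^r=d(d+2)\cdots(d+r-2)\le(d+r)^{r/2}$. Therefore $(\E_m\|\theta\|^r)^{1/r}\le2+15\sqrt{r(d+r)}\le\Lambda$.
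\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PM}]
For all $\delta\ge0$ and $q>0$,
$$\|\theta\|\,\delta\le\Lambda\,\delta(\delta/q)^{1/(r-1)}+\Lambda q\,(\|\theta\|/\Lambda)^r.$$
The first term on the right suffices if $\|\theta\|/\Lambda\le(\delta/q)^{1/(r-1)}$, and the second suffices otherwise. Given $\Phi_-\in\C_{t-1}$, define $\Phi_0=\Phi_-+\Lambda q_t(\|\theta\|/\Lambda)^r$. This lies in $\P_r$ because $r$ is even. For every $\theta$ and every feasible $y$,
\begin{equation}\label{eqn:phi0}
\theta^\top y_t-J_t(y)+2f_t(y_t)\le\Phi_0(\theta).
\end{equation}
By part iii of Theorem~\ref{thm:gauss}, $\E_m\Phi_0\le\E_m\Phi_-+\Lambda q_t$.

We have $h_0=0$, so $0\in\C_0$ and $G_0=0$. By~(\ref{eqn:phi0}) and induction, every $\C_t$ is nonempty. Also, for any feasible $y$,
\begin{equation}\label{eqn:below}
G_t(m)\ge m^\top y_t-J_t(y).
\end{equation}
Hence $G_t$ is finite and concave on the open set $U$. It is therefore continuous, and the algorithm is well defined. Its step satisfies
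\begin{equation}\label{eqn:step}
G_t(m_t+u)\le G_t(m_t)+u^\top x_t,\qquad m_t^\top(x_t-x_{t-1})=\|x_t-x_{t-1}\|,
\end{equation}
whenever $m_t+u\in U$.

\emph{The loss in round $t$.} We claim that
\begin{equation}\label{eqn:drop}
G_t(m_t)+f_t(x_t)\le G_{t-1}(m_t)+\Lambda q_t.
\end{equation}
There is an affine function $\ell(z)=a^\top z-b$ with $\ell^2\le f_t$ everywhere and $\ell(x_t)^2=f_t(x_t)$. To obtain it, take the inner product of $A_tz-b_t$ with a unit vector parallel to $A_tx_t-b_t$, or take $\ell=0$ if this residual vanishes. Put $\eta=\ell(x_t)$ and $u=-2\tau\eta a$, where $\tau>0$ is small enough that $\|u\|<1$. Let $w$ be given by part ii of Theorem~\ref{thm:gauss} for $m_t$ and $u$.

For $\Phi\in\C_t$, every $\theta$ and every feasible $y$, evaluating $\Phi\ge h_t$ at $\theta+wu$ gives
$$\theta^\top y_t-2\tau\eta w\,\big(\ell(y_t)+b\big)-J_t(y)\le\Phi(\theta+wu).$$
Add $\tau$ times~(\ref{eqn:phi0}), and use
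$$2f_t(y_t)-2\eta w\,\ell(y_t)\ge2\ell(y_t)^2-2\eta w\,\ell(y_t)\ge-\tfrac12\eta^2w^2.$$
The result is
$$(1+\tau)\big(\theta^\top y_t-J_t(y)\big)\le\Phi(\theta+wu)+\tau\Phi_0(\theta)+2\tau\eta bw+\tfrac12\tau\eta^2w^2.$$
As $w$ is affine, the right side is a convex polynomial in $\theta$ of degree at most $r$. After division by $1+\tau$ it therefore belongs to $\C_t$. Apply $\E_{m_t}$, use part ii of Theorem~\ref{thm:gauss}, and take infima over $\Phi$ and $\Phi_-$:
$$(1+\tau)G_t(m_t)\le G_t(m_t+u)+\tau\big(G_{t-1}(m_t)+\Lambda q_t\big)+2\tau\eta b+\tau\eta^2.$$
By~(\ref{eqn:step}), $G_t(m_t+u)\le G_t(m_t)-2\tau\eta(\eta+b)$. Substituting this and dividing by $\tau$ proves~(\ref{eqn:drop}), since $\eta^2=f_t(x_t)$.

\emph{The total cost.} Let $\Psi_t=\sup_{m\in U}\{G_t(m)-m^\top x_t\}$, so that $\Psi_0=0$. For $t\ge1$ the supremum is attained at $m_t$. By~(\ref{eqn:step}) and~(\ref{eqn:drop}),
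\begin{align*}
\Psi_t+\|x_t-x_{t-1}\|+f_t(x_t)&=G_t(m_t)-m_t^\top x_{t-1}+f_t(x_t)\\
&\le G_{t-1}(m_t)-m_t^\top x_{t-1}+\Lambda q_t\ \le\ \Psi_{t-1}+\Lambda q_t.
\end{align*}
Sum over $t$. Since $\Psi_T\ge G_T(0)\ge-J_T(y)$ by~(\ref{eqn:below}), we obtain~(\ref{eqn:PM}).

\emph{The constraint in round $t$.} Let $a$ be any vector such that $a^\top z$ is bounded on $K_t$, with infimum $b$ and supremum $b+S$. Put $u=\tau a$, with $\tau>0$ and $\|u\|<1$, and take the corresponding $w$. Since $\max\{-w,0\}\le(1-w)^r$, every $z\in K_t$ satisfies
$$w\,a^\top z\ge wb-S(1-w)^r.$$
Thus, for each $\Phi\in\C_t$, the convex polynomial $\Phi(\theta+wu)-\tau bw+\tau S(1-w)^r$ also lies in $\C_t$. Taking expectations and using~(\ref{eqn:step}),
$$G_t(m_t)\le G_t(m_t+u)-\tau b+\tau3^{-r}S\le G_t(m_t)+\tau\big(a^\top x_t-b+3^{-r}S\big).$$
So $a^\top x_t\ge b-3^{-r}S$, which is the infimum of $a^\top z$ over $K_t+3^{-r}(K_t-K_t)$. For every other $a$, that infimum is $-\infty$. By the separation theorem, $x_t$ lies in the closure of this convex set.
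\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
Let $\mathrm{PM}_r$ denote the algorithm with degree $r$ and $q_t=2^{1-r}$. By Theorem~\ref{thm:PM}, its cost through round $t$ is at most $2\Lambda_r(O_t+t2^{-r})$. The value $O_t$ is nondecreasing and is known in round $t$. In that round, let $j\ge0$ be the least integer with $O_t\le2^j$, and let $r\ge2$ be the least power of two with $t\le2^{j+r}$. Play the current point of $\mathrm{PM}_r$, simulated from the first round.

Each pair $(j,r)$ is used on an interval of rounds, at the end of which $\mathrm{PM}_r$ has paid at most $4\Lambda_r2^j$. Bound every switch of algorithm by a trip through the origin. The pair is then charged at most $8\Lambda_r2^j$.

For given $j$, the degrees used are at most $r_j=2\max\{1,\log_2(T/2^j)\}$. As $\Lambda_{2r}\ge\sqrt2\,\Lambda_r$, their charges total $O(2^j\Lambda_{r_j})$. Let $j_*$ be the last value of $j$. Then $r_j\le(1+j_*-j)r_{j_*}$, so $\Lambda_{r_j}\le(1+j_*-j)\Lambda_{r_{j_*}}$. The sum over $j$ is $O(2^{j_*}\Lambda_{r_{j_*}})$, and $2^{j_*}$ is within a factor of $2$ of $1+O_T$.
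\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a finitely supported distribution on $\rho$-trackable sequences. By averaging, it suffices to bound the expected cost of each deterministic algorithm. Set
$$L=\min\{d-1,\lfloor\log_4(1/\rho)\rfloor\},\qquad k=\lfloor d/(L+1)\rfloor\ge\frac{d}{2(L+1)}.$$
We use $L+1$ blocks of coordinates $x^0,\dots,x^L\in\R^k$ and ignore any others. Let $e_1,\dots,e_k$ be the standard basis of $\R^k$. All signs below are independent and uniform on $\{-1,1\}$.

\emph{Episodes.} A round is \emph{idle} if its request is the whole space, and \emph{active} otherwise. An episode of level $0$ consists of $k$ idle rounds, then the requests $x^0_i=\varepsilon_i$ for $i=1,\dots,k$ with random signs $\varepsilon_i$, and then $k$ more idle rounds.

Let $M_j$ denote the number of active rounds in an episode of level $j$, so that $M_0=k$. For $1\le j\le L$, the definition involves integers $N_j,n_j$ to be chosen later. An episode of level $j$ has $3kN_j$ \emph{stages}, each consisting of $n_j$ independent episodes of level $j-1$. A stage has $\tau_j=n_jM_{j-1}$ active rounds, and it carries a vector $g_j\in\R^k$. In the first and last thirds of the episode, $g_j=0$. The stages of the middle third are indexed by pairs $(i,h)$ with $1\le i\le k$ and $1\le h\le N_j$, and have
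$$g_j=\frac{\zeta_{ih}}{\tau_j\sqrt L}\,e_i,$$
with random signs $\zeta_{ih}$. An active round of a level $j$ episode inherits an index $i$ and a sign $\varepsilon$ from level $0$, and vectors $g_1,\dots,g_j$ from the stages that contain it. Its request is the hyperplane
\begin{equation}\label{eqn:request}
x^0_i=\varepsilon\Big(1+\sum_{l=1}^jg_l^\top x^l\Big).
\end{equation}
An episode of level $j$ has $3M_j$ rounds in all.

\emph{The cost of the learner.} We show that, from any starting point, the expected movement during an episode of level $L$ is at least $M_L/\sqrt2$. In an active round $t$, the sign $\varepsilon$ is independent of $x_{t-1}$. So by~(\ref{eqn:request}),
\begin{equation}\label{eqn:active}
\E\big[\varepsilon\,e_i^\top(x^0_t-x^0_{t-1})\big]=1+\sum_{j=1}^L\E\big[g_j^\top x^j_t\big].
\end{equation}
Fix a stage of level $j$. Its vector $g_j$ has mean zero and is independent of the position just before the stage. Let $\mu_j(t)\le\tau_j$ be the number of active rounds of the stage at times $t$ or later. Writing positions as sums of increments gives
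$$\E\sum_{t\text{ active in the stage}}g_j^\top x^j_t=\E\sum_{t\text{ in the stage}}\mu_j(t)\,g_j^\top(x^j_t-x^j_{t-1}).$$
Define $v_t=(\varepsilon e_i,-\mu_1(t)g_1,\dots,-\mu_L(t)g_L)$, with first block zero in idle rounds. Summing~(\ref{eqn:active}) over the active rounds yields
$$M_L=\E\sum_tv_t^\top(x_t-x_{t-1}).$$
Each of the last $L$ blocks of $v_t$ has squared norm at most $1/L$. Hence $\|v_t\|\le\sqrt2$, and the bound follows.

\emph{The comparator.} Put $\alpha_0=1$ and $\alpha_j=1+j/(30L^{1/3})$ for $1\le j\le L$, and set
$$B_j=\frac{2^j}{\sqrt k},\qquad D_j=\frac{2M_j}{\sqrt k\,\alpha_j^{3/2}}.$$
We choose $N_j,n_j$ so that an episode of level $j$ has a feasible path with the following properties. It is a function of the signs in that episode, it starts and ends at $0$, its steps are at most $B_j$, and its expected length is at most $D_j$.

At level $0$, move at constant speed to $(\varepsilon_1,\dots,\varepsilon_k)$ during the first $k$ rounds, wait, and return during the last $k$. The steps are at most $1/\sqrt k$ and the length is $2\sqrt k=D_0$.

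Suppose that paths have been constructed at level $j-1$. Put
$$\beta=\alpha_{j-1}L^{1/3}\ge1,\qquad N=N_j=\lceil\beta^2\rceil,\qquad Q=kNn_j.$$
Each third of the new episode contains $Q$ episodes of level $j-1$. Define $u\in\R^k$ by $u_i=-\tau_j\sqrt L\,\mathrm{sign}(\sum_h\zeta_{ih})$, with $\mathrm{sign}(0)=1$. Then
\begin{equation}\label{eqn:chi}
\chi:=\frac{\|u\|^2}{(QD_{j-1})^2}=\frac{\beta^3}{4N^2}\le\frac1{4\beta}.
\end{equation}

In the middle third, hold $x^j=u$. In each stage, multiply the paths of level $j-1$ by $s=1+g_j^\top u\in\{0,2\}$. The resulting path satisfies~(\ref{eqn:request}) and has steps at most $2B_{j-1}=B_j$. Changing $s$ between stages costs nothing, because the lower paths are then at $0$. The average of $s$ over the stages has expectation
$$1-\frac1N\,\E\Big|\sum_{h=1}^N\zeta_{1h}\Big|\le1-\frac1{\sqrt{3N}}\le1-\frac1{\sqrt6\,\beta}.$$
The first inequality follows from H\"older's inequality, since the sum has second moment $N$ and fourth moment at most $3N^2$. The factors $s$ are independent of the lower episodes. So the expected length in this third is at most $QD_{j-1}(1-1/(\sqrt6\beta))$.

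In the first third, the requests do not involve $x^j$. Follow the lower paths, and let their steps be $\delta_t\le B_{j-1}$, with total $S$. There are $3QM_{j-1}$ rounds, and $3M_{j-1}B_{j-1}\ge D_{j-1}$. We can therefore choose $p_t\in[\delta_t,B_{j-1}]$ with
$$\sum_tp_t=S':=\max\{S,QD_{j-1}\}.$$
In round $t$, also move $x^j$ by $(p_t/S')u$, so that it reaches $u$ at the end of the third. The two movements are orthogonal, so the combined step is at most $p_t\sqrt{1+\chi}\le B_j$. The length is at most $S'\sqrt{1+\chi}$. Since $S$ is a sum of $Q$ bounded i.i.d.\ variables of mean at most $D_{j-1}$,
$$\E S'\le QD_{j-1}+\E|S-\E S|=(1+o(1))\,QD_{j-1}\qquad\text{as }n_j\to\infty.$$
In the last third, return $x^j$ to $0$ in the same way.

By~(\ref{eqn:chi}) and $2\sqrt{1+\chi}\le2+\chi$, the expected total length is at most
$$QD_{j-1}\Big(3+\frac1{4\beta}-\frac1{\sqrt6\,\beta}+o(1)\Big)\le3QD_{j-1}\Big(1-\frac1{20\beta}\Big)$$
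for large enough $n_j$, because $1/\sqrt6-1/4>3/20$. On the other hand, $M_j=3QM_{j-1}$, and so
$$D_j=3QD_{j-1}\Big(1+\frac1{30\beta}\Big)^{-3/2}\ge3QD_{j-1}\Big(1-\frac1{20\beta}\Big).$$
This completes the induction.

Since $\alpha_L=1+L^{2/3}/30$, we have $(L+1)/165\le\alpha_L^{3/2}\le2^L$. Writing $T_L=3M_L$, it follows that
\begin{equation}\label{eqn:ratios}
\frac{M_L}{D_L}\ge\frac{\sqrt{d(L+1)}}{330\sqrt2},\qquad\frac{D_L}{B_LT_L}\ge\frac23\,4^{-L}\ge\frac23\,\rho.
\end{equation}

\emph{The full sequence.} Scale space by $1/B_L$, so that the comparator's steps are at most $1$. Its length in one episode is then at most $T_L$, and is at most $D_L/B_L$ in expectation. Issue independent episodes of level $L$ for as long as at least $T_L$ rounds remain and the comparator's length so far is at most $\rho T-T_L$. Fill the remaining rounds with idle requests. Every resulting sequence is $\rho$-trackable.

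Let $n$ be the number of episodes issued, and let $S$ be the comparator's total length. The stopping rule implies $\rho nT_L+S\ge\rho T-T_L$. Whether an episode is issued depends only on earlier episodes, so $\E S\le(D_L/B_L)\,\E n$. By~(\ref{eqn:ratios}),
$$\frac52\cdot\frac{D_L}{B_L}\,\E n\ge\rho T-T_L.$$
Conditioning on the past at the start of each episode, the expected cost of the learner is at least
$$\frac{M_L}{\sqrt2\,B_L}\,\E n\ge\frac{\sqrt2}{5}\cdot\frac{M_L}{D_L}\,(\rho T-T_L)\ge\frac{\sqrt{d(L+1)}}{1650}\,(\rho T-T_L).$$
Take $T_0=2T_L/\rho$. The theorem follows, since $L+1$ is at least a constant multiple of $\min\{d,\log(e/\rho)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, let $r$ be the least even integer with $r\ge1+\log_2(1/\rho)$, and let $q_t=\rho$. If $\delta_t\le1$, then $(\delta_t/q_t)^{1/(r-1)}\le2$. Theorem~\ref{thm:PM} therefore bounds the cost on a $\rho$-trackable sequence by $3\Lambda\rho T$. When $r\le d$, we have $\Lambda=O(\sqrt{d\log(e/\rho)})$ and $\Lambda=O(d)$. When $r>d$, the minimum in the theorem has order $d$, and the algorithms of \citet{Sel20} pay at most $(d+1)\rho T$.

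For affine subspaces, the lower bound is Theorem~\ref{thm:lower}. For quadratics, replace each of its requests $K_t$ by the loss $f_t(x)=\mu\,\mathrm{dist}(x,K_t)^2$. The sequence remains $\rho$-trackable. Projecting the points of any algorithm onto the sets $K_t$ gives an algorithm for the original requests, with movement at most
$$\sum_t\big(\|x_t-x_{t-1}\|+2\,\mathrm{dist}(x_t,K_t)\big)\le\cost(x)+T/\mu.$$
Letting $\mu\to\infty$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Take $q_t=1$, and let $r$ be the least even integer with $r\ge p/(p-1)$. Then $r/(r-1)\le p$, so $\sum_t\delta_t^{r/(r-1)}\le T$. By Theorem~\ref{thm:PM}, the movement is at most $2\Lambda T$. This is the required bound if $r\le d$. Otherwise we use Sellke's algorithm and $\sum_t\delta_t\le T$.

For the lower bound, apply Theorem~\ref{thm:lower} with $\rho=e^{-p/(p-1)}$. Its comparator satisfies $(T^{-1}\sum_t\delta_t^p)^{1/p}\le\rho^{1/p}=e\rho$. Scaling space by $1/(e\rho)$ completes the proof.
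\end{proof}

\end{document}
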